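# Asynchronous Sparse Optimization without Inherent Error: q-Memorization with Delay-Independent Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous hard thresholding with variance reduction is a natural approach to large learning problems with a cardinality constraint. Gu et al. (2020) analyzed it for all q-memorization methods. Their bound decreases only to an inherent error, which is determined by the gradient at the best $k^*$-sparse vector. This paper removes that error. **1)** We give a lock-free lazy thresholding algorithm (AsySGLT-qM) that reaches the best $k^*$-sparse objective value at a linear rate. This holds for every q-memorization method, with inconsistent reads and with delays that may depend on past samples. The output has $O(\kappa_1k^*)$ nonzero entries, where $\kappa_1$ is at most the restricted condition number, whatever the delay bound $\tau$. **2)** We give an accelerated asynchronous algorithm (AsyAGLT) with the same sparsity. On $l$ samples it needs $O((l+\nu\sqrt{l\kappa}+\nu\tau\sqrt{\bar\kappa})\log(1/\varepsilon))$ iterations. Here $\kappa$ and $\bar\kappa$ are restricted condition numbers of the components and of their average, and $\nu$ is logarithmic in the dimension. **3)** We show that this bound is optimal up to $\nu$ for zero-respecting algorithms on ill-conditioned problems. We also show that the earlier hard thresholding recursion can diverge for every steplength.

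**Keywords:** Stochastic optimization, q-memorization, asynchronous parallel computing, cardinality constraint, hard thresholding, acceleration

## 1. Introduction

Many learning problems have both a large number of samples and a large number of features, of which few are useful. Training a sparse model on such data calls for cheap stochastic iterations that run on many cores at once.

**Parallel Computation.** In a lock-free algorithm, a core may read a vector while other cores are changing it. Mania et al. (2017) analyzed such reads as perturbations of a virtual sequence. Leblond et al. (2017) refined this analysis and applied it to SAGA. Duchi et al. (2013) and Joulani et al. (2019) handled convex constraints by sharing a dual vector and computing the primal point locally. Zhou et al. (2021) accelerated lock-free SVRG for smooth convex problems. None of these results covers a cardinality constraint.

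**Stochastic Optimization.** Variance reduction corrects each sampled gradient with stored gradients. Hofmann et al. (2015) introduced q-memorization as a common description of SAGA, q-SAGA and a variant of SVRG. Gu et al. (2020) brought this framework to asynchronous optimization. Their first main result, Theorem 3, concerns the problem below, and it is the result that we improve.

### 1.1 Non-convex Optimization with Cardinality Constraint

Let $f_1,\dots,f_l:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $x^*$ solve

$$\min_{x\in\mathbb R^n}\ F(x)=\frac1l\sum_{i=1}^lf_i(x)\quad\text{s.t.}\quad\|x\|_0\le k^*.\tag{1}$$

The problem is NP-hard, so the output is allowed $k\ge k^*$ nonzero entries. Let $\kappa_s=\rho_s^+/\rho_s^-$ be the ratio of the restricted smoothness of the $f_i$ to the restricted strong convexity of $F$, at level $s=2k+k^*$.

Jain et al. (2014) showed that full-gradient hard thresholding reaches the value $F(x^*)$ with $k=O(\kappa_s^2k^*)$. Axiotis and Sviridenko (2021, 2022) reduced this to $O(\kappa_sk^*)$ by adaptive regularization. Lin et al. (2026) proved, under a small-set expansion hypothesis, that no polynomial-time algorithm can lower this exponent of the condition number. Li et al. (2016) and Shen and Li (2018) combined hard thresholding with SVRG.

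Asynchronous versions were analyzed by Li et al. (2016) and Gu et al. (2020). The latter bound has the form

$$\mathbb EF(x^t)-F(x^*)\le A\rho^t+A'\|\nabla_{\widetilde{\mathcal I}}F(x^*)\|^2,$$

where $\widetilde{\mathcal I}$ contains the largest entries of $\nabla F(x^*)$. The second term is the inherent error. It is positive unless $x^*$ also minimizes $F$ without the constraint. Table 1 compares these results with ours.

*Table 1: Guarantees for problem (1), up to constants. The last column counts component gradients per factor $\log(1/\varepsilon)$. In the first two rows the smoothness of $F$ may replace that of the $f_i$. Theorem 4 is shown for $q=1$ and $\tau\le l$. We have $\kappa_1\le\bar\kappa\le\kappa\le\kappa_s$ and $\nu=O(\log(2n/k^*))$.*

| Reference | Asynchronous | $k/k^*$ | Inherent error | Gradients |
|---|---|---|---|---|
| Jain et al. (2014) | No | $\kappa_s^2$ | No | $l\kappa_s$ |
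| Axiotis and Sviridenko (2022) | No | $\kappa_s$ | No | $l\kappa_s$ |
| Li et al. (2016), sequential | No | $\kappa_s^2$ | Yes | $l+\kappa_s$ |
| Gu et al. (2020) | Yes | implicit | Yes | implicit |
| Theorem 4 | Yes | $\kappa_1$ | No | $l+\nu\kappa+\nu\tau\sqrt{\kappa\bar\kappa}$ |
| Theorem 8 | Yes | $\kappa_1$ | No | $l+\nu\sqrt{l\kappa}+\nu\tau\sqrt{\bar\kappa}$ |

### 1.2 Contributions

1. We prove that AsySGLT-qM reaches $F(x^*)$ at a linear rate for every q-memorization method and every delay bound (Theorem 4). To our knowledge, this is the first asynchronous guarantee for (1) with no inherent error, and the first with sparsity linear in the condition number.
2. We prove an accelerated rate in which the delay enters additively (Theorem 8), and a lower bound that matches it up to $\nu$ (Theorem 9).
3. We show that the algorithm had to change. The recursion analyzed by Gu et al. can diverge at constant delay on a well-conditioned quadratic (Proposition 2).

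### 1.3 Outline

Section 2 presents the framework and the thresholding operators. Sections 3 and 4 give the two algorithms and their guarantees. Section 5 contains the proofs of the theorems, and Section 6 concludes.

### 1.4 Notations

- $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$-th unit vector.
- $x_S$ agrees with $x$ on the index set $S$ and is zero elsewhere.
- $\mathcal H_k(x)$ retains $k$ entries of $x$ of largest magnitude.
- $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.
- $x^0$ is a $k^*$-sparse starting point, and $\Delta_0=F(x^0)-F(x^*)$.
- $r=2k^*$, $P=\max\{2,\lceil\log_2(n/r)\rceil\}$, $\nu=2P-1$ and $p=q/l$.

## 2. Unified Variance Reduction and Thresholding Framework

We recall q-memorization, explain what goes wrong when thresholded vectors are written to shared memory, and then define the operators used in their place.

### 2.1 q-Memorization Framework

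**Definition 1 (Hofmann et al., 2015; Gu et al., 2020)** *A q-memorization method stores vectors $\alpha_1,\dots,\alpha_l$. At a point $x$ it draws a uniform index $i$ and uses the estimate $\nabla f_i(x)-\alpha_i+\frac1l\sum_j\alpha_j$. It then sets $\alpha_j\leftarrow\nabla f_j(x)$ for $j$ in a random set $J$ that contains each index with probability $q/l$.*

SAGA takes $J=\{i\}$, and q-SAGA takes a uniform set of size $q$. The SVRG variant takes all indices with probability $q/l$ and none otherwise.

### 2.2 Hard Thresholding in Shared Memory

Equations (9) and (12) of Gu et al. (2020) describe their algorithm AsySGHT-qM by

$$x^{t+1}=\mathcal H_k(\widehat x^t-\gamma\widehat v^t).\tag{2}$$

Here $\widehat v^t$ is the estimate of Definition 1 at an inconsistent read $\widehat x^t$. In particular, each coordinate of $\widehat x^t$ may come from any of $x^{t-\tau},\dots,x^t$. The following example adapts the instability of chaotic relaxation (Chazan and Miranker, 1969).

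**Proposition 2** *Let $l=1$, $n\ge k\ge3$, $F(x)=\frac12\|x\|^2+(x_1+x_2+x_3)^2$ and $x^0=e_1+e_2+e_3$. For every $\gamma>0$ there is a shared-memory execution of (2) with $\tau\le11$ in which $\limsup_tF(x^t)=\infty$.*

**Proof** Put $e=e_1+e_2+e_3$. All vectors stay supported on three coordinates, so $\mathcal H_k$ has no effect. An iteration applies $W=I-\gamma(I+2ee^\top)$ to its read. We have $We=(1-7\gamma)e$, and the $j$-th entry of $W(2e_j-e)$ is $1+\gamma$.

Suppose that each of the three memory cells holds both values $m\pm d$ at some time during a wave of writes. Six other cores can time their reads to obtain the six vectors $me\pm d(2e_j-e)$. When these cores write, each cell holds both values $(1-7\gamma)m\pm(1+\gamma)d$ at some time.

The first iteration changes each cell from $1$ to $1-7\gamma$, which starts the induction with $d=7\gamma/2$. Hence $d$ grows geometrically. Only consecutive waves overlap, so $\tau\le11$. ∎

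**Remark 3** *This does not contradict Theorem 3 of Gu et al., because its steplength conditions cannot be met when $\tau\ge1$. In the notation of that theorem, $\varsigma\gamma^2\ge4n$, so $\Gamma\ge16\alpha n\tau$. Its second steplength condition then forces both $\gamma\le1/24$ and $\gamma\ge192n\tau$.*

### 2.3 Lazy Thresholding and Rounding

We replace hard thresholding by a Lipschitz operator $\mathcal T$. If $\|z\|_0\le r$, let $\mathcal T(z)=z$. Otherwise let

$$\mathcal T(z)_j=z_j\min\Big\{1,\Big(\frac{|z_j|}\lambda\Big)^{2P-2}\Big\},\quad\text{where $\lambda>0$ solves}\quad\sum_j\min\Big\{1,\Big(\frac{|z_j|}\lambda\Big)^{2P}\Big\}=r.\tag{3}$$

The threshold $\lambda$ is unique and can be found by sorting. Entries above it are kept, and smaller entries are strongly damped.

Exact sparsity is imposed once, at the end. For $d\ne0$, let $\mathcal S_m(d)$ be the average of $m$ independent vectors, each equal to $\|d\|_1\operatorname{sign}(d_j)e_j$ with probability $|d_j|/\|d\|_1$. Let $\mathcal S_m(0)=0$. The vector

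$$\mathcal R_k(x)=\mathcal H_{4r}(x)+\mathcal S_{k-4r}\big(x-\mathcal H_{4r}(x)\big)$$

is always $k$-sparse.

Both constructions have precedents. The operator $\mathcal T$ comes from a modification of the $k$-support norm (Argyriou et al., 2012), with the logarithmic exponent familiar from mirror descent. Sander et al. (2023) gave other smoothings of hard thresholding. De Vazelhes et al. (2024) used the $k$-support norm for iterative sparse recovery, and Yi and Li (2026) used it to relax and then sparsify ridge regression. The sampling $\mathcal S_m$ is Maurey's, and Shalev-Shwartz et al. (2010) used it to sparsify predictors.

## 3. Asynchronous Stochastic Gradient Lazy Thresholding Algorithm with Generalized Variance Reduction

We first describe AsySGLT-qM and then state its convergence rate.

### 3.1 AsySGLT-qM

The cores share an unthresholded vector $z$ and change it only by additions, as in asynchronous dual averaging. Each core thresholds its own copy. A decay term acts on the part of $z$ that thresholding removes.

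**Algorithm 1 (AsySGLT-qM)**

*Input:* steplength $\gamma$, decay $\sigma$, rate $\eta$ and horizon $T$.

Initialize $z=x^0$ and $\alpha_i=\nabla f_i(x^0)$. Every core repeats the following steps without locks.

1. **Read:** Obtain possibly inconsistent copies $\widehat z$ and $\widehat\alpha_1,\dots,\widehat\alpha_l$.
2. **Compute:** Set $\widehat x=\mathcal T(\widehat z)$, draw $(i,J)$ as in Definition 1, and form
$$g=\nabla f_i(\widehat x)-\widehat\alpha_i+\frac1l\sum_j\widehat\alpha_j+\sigma(\widehat z-\widehat x).$$
3. **Update:** Add $-\gamma g$ to $z$, and set $\alpha_j\leftarrow\nabla f_j(\widehat x)$ for $j\in J$. Each operation on a single coordinate is atomic.

*Output:* $x^{\rm out}=\mathcal R_k(\widehat x^t)$, where $t\in\{0,\dots,T\}$ is drawn independently with probability proportional to $(1-\eta)^{-t}$.

### 3.2 Convergence Analysis of AsySGLT-qM

#### 3.2.1 Preliminaries

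**Assumption 1 (RSS)** *Each $f_i$ is convex and differentiable. If $\|x-y\|_0\le4k^*$, then $D_{f_i}(x,y)\le\frac L2\|x-y\|^2$ and $D_F(x,y)\le\frac{\bar L}2\|x-y\|^2$. If $\|x-y\|_0\le1$, then $D_F(x,y)\le\frac{L_1}2\|x-y\|^2$.*

**Assumption 2 (RSC)** *If $\|x-y\|_0\le k$, then $D_F(x,y)\ge\frac\mu2\|x-y\|^2$, where $\mu>0$.*

We take $\mu\le L_1\le\bar L\le L\le l\bar L$, which the best constants satisfy, and write

$$\kappa_1=L_1/\mu,\qquad\bar\kappa=\bar L/\mu,\qquad\kappa=L/\mu.$$

For convex components, the RSS and RSC conditions of Gu et al. imply these assumptions with $L_1=\bar L=L=\rho_s^+$ and $\mu=\rho_s^-$. They state convexity only for $F$, although their Lemma 14 uses a co-coercivity bound for the components.

Following Leblond et al. (2017), we number iterations in the order in which their reads finish. Let $\mathcal F_t$ be generated by the reads of iterations $0,\dots,t$ and the draws of iterations $0,\dots,t-1$.

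**Assumption 3 (Bounded overlap)** *If $t>u+\tau$, then iteration $u$ ends before iteration $t$ begins.*

**Assumption 4 (Fresh samples)** *Given $\mathcal F_t$, the index $i_t$ is uniform, and $J_t$ contains each index with probability $p=q/l$.*

Assumption 4 holds when samples are drawn after the read, even if the schedule reacts to all earlier samples.

Define $z^0=x^0$ and $z^{t+1}=z^t-\gamma g^t$. Then $z^t$ is $\mathcal F_t$-measurable, and

$$\delta^t:=\widehat z^t-z^t=\gamma\sum_{u=(t-\tau)_+}^{t-1}S_u^tg^u\tag{4}$$

for some diagonal matrices $S_u^t$ with entries in $\{0,1\}$.

#### 3.2.2 Convergence Analysis

**Theorem 4** *There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Suppose that Assumptions 1–4 hold, and that*

$$\sigma=c_0\mu,\qquad k\ge\frac{72}{c_0}\kappa_1k^*.\tag{5}$$

*Put $L'=(1+q\tau/l)L$, and let*

$$0<\gamma\le\frac{c_1}{\nu\big(L'+\tau\sqrt{L'\bar L}\big)},\qquad\eta=\min\Big\{\frac{\gamma\sigma}8,\frac q{2l}\Big\}.\tag{6}$$

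*Then for every $T\ge6/\eta$, the output of AsySGLT-qM is $k$-sparse and*

$$\mathbb EF(x^{\rm out})-F(x^*)\le114(1-\eta)^T\Delta_0.$$

Taking the largest steplength gives the following bound.

**Corollary 5** *If also $q\tau\le l$ and $\varepsilon\le1/2$, then $\mathbb EF(x^{\rm out})\le F(x^*)+\varepsilon\Delta_0$ after*

$$O\Big(\Big(\frac lq+\nu\kappa+\nu\tau\sqrt{\kappa\bar\kappa}\Big)\log\frac1\varepsilon\Big)$$

*iterations. For $\tau\le\min\{l/q,\sqrt{\kappa/\bar\kappa}\}$, this is within a constant of the bound for $\tau=0$.*

**Remark 6** *Condition (5) involves neither $\tau$, nor $q$, nor the smoothness of individual components. The last point matters already for least squares with features in $\{\pm1\}$. There $\kappa_s\ge s$ for $s\le n$, so even the condition $k\ge\kappa_sk^*$ fails. In contrast, $L_1=1$. If $F$ has restricted eigenvalues in $[1/2,2]$ at a sufficiently large multiple of $k^*$, Theorem 4 applies with $k=O(k^*)$.*

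**Remark 7** *The rate contains the logarithm $\nu$, which sequential SVRG with hard thresholding avoids. The query points $\widehat x^t$ need not be sparse, and the guarantee concerns a rounded random iterate. The constants $1/c_0$ and $1/c_1$ are large and have not been optimized. As in AsySGHT-qM, the average in step 2 is the average of the values actually read. Our bounds count iterations and gradients, not memory accesses.*

## 4. Asynchronous Accelerated Gradient Lazy Thresholding Algorithm

With the SVRG form of memorization and one shared counter, the dependence on the condition numbers can be accelerated.

### 4.1 AsyAGLT

The momentum follows Katyusha and its loopless version (Allen-Zhu, 2017; Kovalev et al., 2020). Delays are absorbed by mini-batching, in the spirit of Attia et al. (2024). Set

$$b=\tau+1,\qquad\beta=\min\Big\{\frac12,\frac bl\Big\},\qquad\theta=\min\Big\{\beta,\sqrt{\frac\sigma{4\nu\bar L}},\sqrt{\frac{\sigma b\beta}{8\nu^2L}}\Big\}.\tag{7}$$

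**Algorithm 2 (AsyAGLT)**

Initialize $z=u=w=x^0$ and compute $\nabla F(w)$. Perform $N$ rounds of the following steps.

1. Set $y=\theta\mathcal T(z)+\beta w+(1-\theta-\beta)u$.
2. With independent uniform indices, compute $v=\nabla F(w)+\frac1b\sum_{a=1}^b(\nabla f_{i_a}(y)-\nabla f_{i_a}(w))$.
3. Set $z^+=(z+\theta y-\theta v/\sigma)/(1+\theta)$ and $u^+=y+\theta(\mathcal T(z^+)-\mathcal T(z))$.
4. With probability $\beta+\theta/2$, set $w^+=u$ and compute $\nabla F(w^+)$. Otherwise set $w^+=w$.

*Output:* $x^{\rm out}=\mathcal R_k(w)$.

**Execution without locks or barriers.** Split the gradient evaluations into *jobs* of $b$ terms. Step 2 is one job, and a full gradient takes $\lceil l/b\rceil$ jobs. An iteration takes a ticket from an atomic counter, evaluates one term, and adds it coordinate by coordinate to the accumulator of its job. It evaluates at most two component gradients. Each ticket carries its own independent sample.

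Consecutive blocks of $b$ tickets serve two independent copies of the algorithm alternately, one job per block. An iteration reconstructs the state of its copy from the record and accumulator of that copy's previous job. The first iteration of a block stores this state in a new record, together with a fresh coin for step 4. We stop when the first copy finishes and return its output.

In this section Assumption 3 refers to ticket numbers. A bound $\tau$ for the numbering of Section 3 gives the bound $3\tau$ for tickets, since only overlapping iterations can change order. Tickets in successive jobs of one copy differ by more than $\tau$. Each job therefore reads only finished data, and each copy follows Algorithm 2 exactly under every admissible schedule.

### 4.2 Convergence Analysis of AsyAGLT

**Theorem 8** *Under Assumptions 1–3, (5) and (7), for every $N\ge28/\theta$ the output of AsyAGLT is $k$-sparse and*

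$$\mathbb EF(x^{\rm out})-F(x^*)\le228(1-\theta/4)^N\Delta_0.$$

*For $\varepsilon\le1/2$, the expected number of iterations needed for error $\varepsilon\Delta_0$ is*

$$O\Big(\big(l+\nu\sqrt{l\kappa}+\nu\tau\sqrt{\bar\kappa}\big)\log\frac1\varepsilon\Big).$$

Call an algorithm *zero-respecting* if every query point, and the output, is supported on the union of the supports of the gradients available when it is formed. AsyAGLT with $x^0=0$ has this property.

**Theorem 9** *Let $4l\le\kappa\le l\bar\kappa$, $\bar\kappa\le\kappa$ and $\varepsilon\le\min\{1/\kappa,e^{-32}\}$. For all sufficiently large $k^*$ and all $n\ge k^*$, there are an instance satisfying Assumptions 1 and 2 for every $k$ and a schedule satisfying Assumption 3 with the following property. Every zero-respecting algorithm that starts at $0$ and evaluates at most two component gradients per iteration needs at least*

$$\frac1{128}\big(\sqrt{l\kappa}+\tau\sqrt{\bar\kappa}\big)\log\frac1\varepsilon$$

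*iterations to find $x$ with $F(x)\le F(x^*)+\varepsilon\Delta_0$.*

In this range $l\le\sqrt{l\kappa}$, so the two bounds differ by a factor $O(\nu)$.

## 5. Proofs to Theorems 4, 8 and 9

We first study a relaxed objective $\Phi$ and then analyze the algorithms. Both analyses are centered at a minimizer of $\Phi$, where the update direction vanishes, so $\nabla F(x^*)$ never appears. The function $\Phi$ need not be convex. The main point is that every error caused by this is at most a small multiple of $F(x^*)-\min\Phi$, which is an amount we can afford to lose.

Throughout, $C$ denotes an absolute constant that may change between occurrences and does not depend on $c_0$ or $c_1$. We take $c_0\le1/56$ and impose finitely many further absolute upper bounds on $c_0$ and $c_1$.

### 5.1 The Relaxed Objective

Put $P'=P/(P-1)$ and define

$$\Pi=\Big\{\pi\in[0,1]^n:\sum_j\pi_j^{P'}\le r\Big\},\qquad\|z\|_*^2=\max_{\pi\in\Pi}\sum_j\pi_jz_j^2.$$

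This is a norm, and it is monotone in each $|z_j|$. Let $\|\cdot\|_\diamond$ be its dual. Hölder's inequality gives $\sum_j\pi_j\le r(n/r)^{1/P}\le2r$ on $\Pi$. Hence

$$\|\mathcal H_r(z)\|\le\|z\|_*\le\|\mathcal H_{2r}(z)\|\le\|z\|\le\|z\|_\diamond,\qquad\|z\|_1^2\le2r\|z\|_\diamond^2.\tag{8}$$

The functions $\omega=\frac12\|\cdot\|_*^2$ and $h=\frac12\|\cdot\|_\diamond^2$ are convex conjugates. Define

$$B(x,z)=h(x)+\omega(z)-\langle x,z\rangle\ge0,\qquad\psi(x)=h(x)-\tfrac12\|x\|^2,\qquad\Phi=F+\sigma\psi.$$

**Lemma 10** *We have $\nabla\omega=\mathcal T$ and $\omega(z+d)\le\omega(z)+\langle\mathcal T(z),d\rangle+\frac\nu2\|d\|_*^2$. Consequently $B(\mathcal T(z),z)=0$ and*

$$B(x,z)\ge\frac1{2\nu}\|x-\mathcal T(z)\|_\diamond^2,\qquad\|\mathcal T(z)-\mathcal T(z')\|_\diamond\le\nu\|z-z'\|_*.\tag{9}$$

**Proof** We show that $\mathcal T(z)\in\partial\omega(z)$ for every $z$, and that

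$$\limsup_{t\to0}\frac{\omega(z+td)+\omega(z-td)-2\omega(z)}{t^2}\le\nu\|d\|_*^2.\tag{10}$$

If $\pi$ attains the maximum defining $\|z\|_*^2$, then $(\pi_jz_j)_j\in\partial\omega(z)$.

Suppose first that $S=\operatorname{supp}(z)$ has at most $r$ elements. The indicator of $S$ is a maximizer, so $z\in\partial\omega(z)$. Moreover,

$$\omega(z+d)\le\tfrac12\|(z+d)_S\|^2+\tfrac12\|d_{S^c}\|_*^2\le\omega(z)+\langle z,d\rangle+\|d\|_*^2.\tag{11}$$

This gives (10), since $\nu\ge3$.

Otherwise fix $\lambda$ from (3), and let

$$\varphi(a)=\max_{0\le\pi\le1}\tfrac12\big(\pi a^2-\lambda^2\pi^{P'}/P'\big).$$

The maximizer is $\pi(a)=\min\{1,(|a|/\lambda)^{2P-2}\}$. For every $z'$ we have $\omega(z')\le\lambda^2r/(2P')+\sum_j\varphi(z_j')$. By (3), $\sum_j\pi(z_j)^{P'}=r$. Thus equality holds at $z'=z$, and $(\pi(z_j))_j$ is a maximizer for $z$. The derivative $\varphi'(a)=a\pi(a)$ is continuous, and its one-sided derivatives are at most $\nu\pi(a)$. The left side of (10) is therefore at most $\nu\sum_j\pi(z_j)d_j^2\le\nu\|d\|_*^2$.

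A continuous function whose upper second symmetric derivative is everywhere nonpositive is concave. So $t\mapsto\omega(z+td)-\frac\nu2t^2\|d\|_*^2$ is concave. Since $\omega$ is convex, it follows that $\omega$ is differentiable and satisfies the stated upper bound.

Insert that bound in $h(x)\ge\langle x,z+d\rangle-\omega(z+d)$ and maximize over $d$. This gives the first part of (9). The second follows from the identity

$$B(\mathcal T(z),z')+B(\mathcal T(z'),z)=\langle z-z',\mathcal T(z)-\mathcal T(z')\rangle.\tag{12}$$

∎

Around sparse vectors, the factor $\nu$ disappears. This keeps the logarithm out of the sparsity condition (5).

**Lemma 11** *If $\|a\|_0\le k^*$, then $\psi(a)=0$, and for all $x,z$,*

$$B(a,z)\ge\tfrac14\|z-a\|_*^2,\qquad B(x,a)\le\|x-a\|_\diamond^2,\tag{13}$$

$$\|x-a\|_\diamond^2\le8B(x,z)+14\|z-a\|_*^2,\qquad\|z-a\|_*^2\le8B(x,z)+14\|x-a\|_\diamond^2.\tag{14}$$

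**Proof** Since $\mathcal T(a)=a$ and $\omega(a)=\frac12\|a\|^2$, we have $h(a)=\frac12\|a\|^2$. Hence $\psi(a)=0$ and $B(a,a+d)=\omega(a+d)-\omega(a)-\langle a,d\rangle$.

Let $\pi$ be a maximizer for $d$. Take the weights equal to $1$ on $\operatorname{supp}(a)$ and to $\pi_j/2$ elsewhere. They belong to $\Pi$, because $k^*+2^{-P'}r\le r$. Using them to bound $\omega(a+d)$ from below, and (11) to bound it from above, gives

$$\tfrac14\|d\|_*^2\le B(a,a+d)\le\|d\|_*^2.$$

The conjugate of $d\mapsto B(a,a+d)$ is $d\mapsto B(a+d,a)$. Therefore $\frac14\|d\|_\diamond^2\le B(a+d,a)\le\|d\|_\diamond^2$, and (13) follows.

With $X=\|x-a\|_\diamond$ and $Z=\|z-a\|_*$,

$$B(x,z)=B(x,a)+B(a,z)-\langle x-a,z-a\rangle\ge\tfrac14X^2+\tfrac14Z^2-XZ.$$

The inequalities $XZ\le X^2/8+2Z^2$ and $XZ\le Z^2/8+2X^2$ give (14). ∎

Next we extend the restricted assumptions to all directions. Part (b) is a version of the transfer principle of Oliveira (2016).

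**Lemma 12** *Under Assumptions 1 and 2 and (5), the following hold for all $x,y$.*

*(a) $\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\le2LD_{f_i}(x,y)$, and likewise for $F$ with $\bar L$. Also $D_F(x,y)\le\frac{\bar L}2\|x-y\|_\diamond^2$.*

*(b) $\sigma\|x-y\|^2\le c_0\big(2D_F(x,y)+\sigma\|x-y\|_\diamond^2\big)$.*

*(c) $\mathbb EF(\mathcal R_k(x))\le\Phi(x)$.*

**Proof** (a) Let $g=\nabla f_i(x)-\nabla f_i(y)$. Evaluate the nonnegative function $D_{f_i}(\cdot,y)$ at $x-\mathcal H_{2r}(g)/L$. Assumption 1 gives $0\le D_{f_i}(x,y)-\|\mathcal H_{2r}(g)\|^2/(2L)$, and (8) gives the first claim. The same argument applies to $F$.

Adding the inequalities for $(x,y)$ and $(y,x)$ gives $\|\nabla F(x)-\nabla F(y)\|_*\le\bar L\|x-y\|_\diamond$. Integration gives the last claim. Repeating the argument with $\mathcal H_1$ also gives $D_F(x,y)\le\frac{L_1}2\|x-y\|_1^2$.

(b) The vector $\mathcal S_m(d)-d$ is a sum of $m$ independent centered vectors, each of $\ell_1$-norm at most $2\|d\|_1/m$. Add them one at a time and apply the last inequality at each step. This yields

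$$\mathbb EF(y+\mathcal S_m(d))\le F(y+d)+\frac{2L_1}m\|d\|_1^2.\tag{15}$$

Take $m=k$ and $d=x-y$. By Assumption 2 and Jensen's inequality, the left side is at least $F(y)+\langle\nabla F(y),d\rangle+\frac\mu2\|d\|^2$. With (8) and (5),

$$\mu\|d\|^2\le2D_F(x,y)+\frac{16L_1k^*}k\|d\|_\diamond^2\le2D_F(x,y)+\sigma\|d\|_\diamond^2.$$

Multiply by $c_0$.

(c) Put $t=\|x-\mathcal H_{4r}(x)\|_1$, $a=t/(4r)$ and $z_j=\operatorname{sign}(x_j)\max\{|x_j|,a\}$. Then $\omega(z)\le ra^2+\frac12\sum_j(x_j^2-a^2)_+$. From $h(x)\ge\langle x,z\rangle-\omega(z)$ we obtain

$$\psi(x)\ge\frac a2\sum_j\min\{|x_j|,a\}-ra^2.$$

Either $4r$ entries of $x$ exceed $a$ in magnitude, or no entry outside the largest $4r$ does. In both cases the sum is at least $t$. Hence $\psi(x)\ge t^2/(32k^*)$. By (5), $k-4r\ge64L_1k^*/\sigma$, so (15) gives $\mathbb EF(\mathcal R_k(x))\le F(x)+\sigma\psi(x)$. ∎

By Lemma 12(b) with $y=0$, we have $\Phi(x)\ge F(0)+\langle\nabla F(0),x\rangle+(1-c_0)\sigma h(x)$. Thus $\Phi$ has a global minimizer $\bar x$. Define

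$$\bar z=\bar x-\nabla F(\bar x)/\sigma,\qquad\Gamma=F(x^*)-\Phi(\bar x)\ge0.\tag{16}$$

First-order optimality gives $\bar z\in\partial h(\bar x)$, that is, $\bar x=\mathcal T(\bar z)$. We use the nonnegative functions

$$U(x)=B(x,\bar z),\qquad V(z)=B(\bar x,z),$$

$$\mathcal E(x)=D_F(x,\bar x)+\sigma U(x),\qquad M(z)=\mathcal E(\mathcal T(z))+\sigma V(z).$$

Expanding around $\bar x$ gives

$$\Phi(x)-\Phi(\bar x)=\mathcal E(x)-\frac\sigma2\|x-\bar x\|^2.\tag{17}$$

**Lemma 13** *For all $x,z$:*

*(a) $\sigma\|z-\bar z\|_*^2+\sigma\|\mathcal T(z)-\bar x\|^2\le C(\sigma V(z)+\Gamma)$.*

*(b) $\sigma\|x-\bar x\|^2\le Cc_0(\mathcal E(x)+\Gamma)$.*

*(c) $M(x^0)\le114(\Delta_0+\Gamma)$.*

*(d) $\mathbb EF(\mathcal R_k(x))-F(x^*)\le\mathcal E(x)-\Gamma$.*

**Proof** Let $a$ be $k^*$-sparse. Applying (14) to $(\bar x,\bar z)$ and then (13) gives

$$\|\bar x-a\|_\diamond^2\le14\|\bar z-a\|_*^2\le56U(a).$$

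Lemma 12(b) now gives $\frac\sigma2\|a-\bar x\|^2\le28c_0\mathcal E(a)\le\frac12\mathcal E(a)$. By (17), $\mathcal E(a)\le2(F(a)-\Phi(\bar x))$. Also $V(a)\le\|\bar x-a\|_\diamond^2$ by (13), so $M(a)\le57\mathcal E(a)$. Taking $a=x^0$ proves (c).

Taking $a=x^*$ gives

$$\sigma\|\bar z-x^*\|_*^2\le8\Gamma,\qquad\sigma\|\bar x-x^*\|_\diamond^2\le112\Gamma.$$

Apply (14), with $a=x^*$, to the pairs $(\bar x,z)$, $(\mathcal T(z),z)$ and $(x,\bar z)$. We get

$$\sigma\|z-x^*\|_*^2\le8\sigma V(z)+C\Gamma,\qquad\|\mathcal T(z)-x^*\|_\diamond^2\le14\|z-x^*\|_*^2,$$

$$\sigma\|x-x^*\|_\diamond^2\le8\sigma U(x)+C\Gamma.$$

The triangle inequality gives (a) and $\sigma\|x-\bar x\|_\diamond^2\le C(\sigma U(x)+\Gamma)$. The latter bound and Lemma 12(b) give (b). Part (d) follows from Lemma 12(c), (16) and (17). ∎

### 5.2 AsySGLT-qM

Write $M_t=M(\widehat z^t)$ and $a_t=(1-\eta)^{-t}$, and define

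$$H_t=\frac1l\sum_i\|\widehat\alpha_i^t-\nabla f_i(\bar x)\|_*^2,\qquad\Sigma=\sum_{t=0}^Ta_t(\mathbb EM_t+\Gamma).$$

Note that $M_0=M(x^0)$. By (6), $\eta\le1/(8(\tau+1))$, so $a_{t+j}\le2a_t$ for $0\le j\le2\tau+1$.

We first bound the updates. The argument tracks the age of stored gradients, as in Leblond et al. (2017).

**Lemma 14** *Under the hypotheses of Theorem 4,*

$$\sum_{t=0}^Ta_t\mathbb E\|g^t\|_*^2\le CL'\Big(\Sigma+\frac{M_0}p\Big),\qquad\sum_{t=0}^Ta_t\|\delta^t\|_*^2\le2\gamma^2\tau^2\sum_{t=0}^Ta_t\|g^t\|_*^2.$$

**Proof** Fix $i$ and $t$. Call an iteration $u<t$ *live* if $i\in J_u$ and $i\notin J_{u'}$ for all $u+\tau<u'<t-\tau$. Call the initial value live if $i\notin J_{u'}$ for all $u'<t-\tau$. By Assumption 3, a value that is not live has been completely overwritten before iteration $t$ begins. So each coordinate of $\widehat\alpha_i^t$ comes from a live value.

If every coordinate of a vector $d$ agrees with that coordinate of one of $d^1,\dots,d^m$, then $\|d\|_*^2\le\sum_j\|d^j\|_*^2$ by the definition of the norm. By Assumption 4 and successive conditioning, $u$ is live with probability $p(1-p)^{(t-u-2\tau-1)_+}$ given $\mathcal F_u$. Since $\widehat x^u$ is $\mathcal F_u$-measurable, Lemma 12(a) gives

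$$\mathbb EH_t\le2L\Big[(1-p)^{(t-\tau)_+}M_0+p\sum_{u<t}(1-p)^{(t-u-2\tau-1)_+}\mathbb EM_u\Big].$$

Because $\eta\le p/2$, we have $\sum_{j\ge0}\big(\frac{1-p}{1-\eta}\big)^j\le2/p$. Therefore

$$\sum_{t>u}a_t(1-p)^{(t-u-2\tau-1)_+}\le4a_u\Big(\tau+\frac1p\Big),\qquad\sum_{t\ge0}a_t(1-p)^{(t-\tau)_+}\le4\Big(\tau+\frac1p\Big).$$

It follows that $\sum_{t\le T}a_t\mathbb EH_t\le8L'(\Sigma+M_0/p)$.

By (16), with $i=i_t$,

$$\begin{aligned}g^t={}&[\nabla f_i(\widehat x^t)-\nabla f_i(\bar x)]-[\widehat\alpha_i^t-\nabla f_i(\bar x)]+\frac1l\sum_j[\widehat\alpha_j^t-\nabla f_j(\bar x)]\\&+\sigma(\widehat z^t-\bar z)-\sigma(\widehat x^t-\bar x).\end{aligned}$$

Lemmas 12(a) and 13(a) give $\mathbb E[\|g^t\|_*^2\mid\mathcal F_t]\le C(L(M_t+\Gamma)+H_t)$. This proves the first claim.

By (4) and monotonicity of the norm, $\|\delta^t\|_*^2\le\gamma^2\tau\sum_{u=(t-\tau)_+}^{t-1}\|g^u\|_*^2$. Summing with weights $a_t$ proves the second claim. ∎

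**Lemma 15** *Under the hypotheses of Theorem 4,*

$$\mathbb EV(z^{t+1})\le(1-\eta)\mathbb EV(z^t)-\frac{3\gamma}4\mathbb EM_t+\frac\gamma8(\mathbb EM_t+\Gamma)+C\gamma\bar L\nu^2\mathbb E\|\delta^t\|_*^2+\frac{\nu\gamma^2}2\mathbb E\|g^t\|_*^2.$$

**Proof** Drop the superscript $t$. By (16), the conditional mean of $g$ is

$$\bar g=\nabla F(\widehat x)-\nabla F(\bar x)+\sigma(\widehat z-\bar z)-\sigma(\widehat x-\bar x).$$

Lemma 10 gives

$$\mathbb E[V(z-\gamma g)\mid\mathcal F_t]\le V(z)-\gamma\langle\bar g,\mathcal T(z)-\bar x\rangle+\frac{\nu\gamma^2}2\mathbb E[\|g\|_*^2\mid\mathcal F_t].\tag{18}$$

By convexity of $F$, (12) and Lemma 13(b), for $c_0$ small enough,

$$\langle\bar g,\widehat x-\bar x\rangle\ge M_t-\sigma\|\widehat x-\bar x\|^2\ge M_t-\tfrac1{16}(M_t+\Gamma).$$

Lemmas 12(a) and 13(a) give $\|\bar g\|_*^2\le C\bar L(M_t+\Gamma)$. By (9) and Young's inequality,

$$\langle\bar g,\mathcal T(z)-\widehat x\rangle\ge-\nu\|\bar g\|_*\|\delta\|_*\ge-\tfrac1{16}(M_t+\Gamma)-C\bar L\nu^2\|\delta\|_*^2.$$

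Finally, $\|\widehat x-\bar x\|_\diamond^2\le2\nu V(\widehat z)$ by (9), so Lemma 10 gives $V(z)\le2V(\widehat z)+\nu\|\delta\|_*^2$. Since $\eta\le\gamma\sigma/8$,

$$V(z)\le(1-\eta)V(z)+\frac\gamma4M_t+\gamma\sigma\nu\|\delta\|_*^2.$$

Substitute the last three displays into (18) and take expectations. ∎

**Proof of Theorem 4** Multiply Lemma 15 by $a_t/\gamma$ and sum over $t=0,\dots,T$. The terms in $V$ telescope. With Lemma 14,

$$\frac34\sum_ta_t\mathbb EM_t\le\frac{M_0}{\gamma\sigma}+\frac\Sigma8+CL'\big(\nu\gamma+\bar L\nu^2\gamma^2\tau^2\big)\Big(\Sigma+\frac{M_0}p\Big).$$

By (6), the coefficient of the last bracket is at most $C(c_1+c_1^2)$. Choose $c_1$ so that this is at most $1/8$. Rearranging gives

$$\sum_ta_t\Big(\mathbb EM_t-\frac\Gamma2\Big)\le\frac{2M_0}{\gamma\sigma}+\frac{M_0}{4p}\le\frac{M_0}{2\eta}.$$

For $T\ge1/\eta$ we have $\sum_ta_t\ge(1-\eta)^{-T}/(2\eta)$. Since $\mathcal E(\widehat x^t)\le M_t$, parts (c) and (d) of Lemma 13 give

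$$\mathbb EF(x^{\rm out})-F(x^*)\le114(1-\eta)^T(\Delta_0+\Gamma)-\frac\Gamma2.$$

For $T\ge6/\eta$, the coefficient of $\Gamma$ is at most $114e^{-6}-1/2<0$. ∎

### 5.3 AsyAGLT

**Proof of Theorem 8** Condition on the state at the start of a round. Put $x=\mathcal T(z)$, $x^+=\mathcal T(z^+)$, $d=x^+-x$, $\xi=v-\nabla F(y)$ and $\widetilde F=D_F(\cdot,\bar x)$. By step 3 and (16),

$$\sigma(z-z^+)=\theta\big[\nabla\widetilde F(y)+\xi+\sigma(z^+-\bar z)-\sigma(y-\bar x)\big].$$

Take the inner product with $x^+-\bar x$. We have $\langle z-z^+,x^+-\bar x\rangle=V(z)-V(z^+)-B(x^+,z)$. With (9), (12) and $X=\sigma\langle y-\bar x,x^+-\bar x\rangle$, this gives

$$\theta\langle\nabla\widetilde F(y)+\xi,x^+-\bar x\rangle+\theta\sigma U(x^+)+(1+\theta)\sigma V(z^+)\le\sigma V(z)-\frac\sigma{2\nu}\|d\|_\diamond^2+\theta X.\tag{19}$$

Let $\ell$ be the tangent of $\widetilde F$ at $y$. Then $\ell(\bar x)\le0$, $\ell(u)\le\widetilde F(u)$ and $\ell(w)=\widetilde F(w)-D_F(w,y)$. Also

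$$u^+=\theta x^++\beta w+(1-\theta-\beta)u=y+\theta d.$$

Lemma 12(a) and convexity of $U$ therefore give

$$\begin{aligned}\mathcal E(u^+)\le{}&\theta\langle\nabla\widetilde F(y),x^+-\bar x\rangle+\theta\sigma U(x^+)+(1-\theta-\beta)\mathcal E(u)\\&+\beta\mathcal E(w)-\beta D_F(w,y)+\frac{\bar L\theta^2}2\|d\|_\diamond^2.\end{aligned}\tag{20}$$

To bound $X$, put $Y=\mathcal E(u^+)+\sigma V(z^+)+\Gamma+\bar L\theta^2\|d\|_\diamond^2$. Lemma 13(b), $y=u^+-\theta d$ and $\sigma\le c_0\bar L$ give $\sigma\|y-\bar x\|^2\le Cc_0Y$. Lemma 13(a) gives $\sigma\|x^+-\bar x\|^2\le CY$. So $X\le C\sqrt{c_0}\,Y\le Y/8$ for $c_0$ small enough.

Add (19) and (20), and insert this bound. By (7), the total coefficient of $\|d\|_\diamond^2$ is at most $\bar L\theta^2-\sigma/(2\nu)\le-\sigma/(4\nu)$. Since $\mathbb E\langle\xi,x-\bar x\rangle=0$,

$$\mathbb E\Big[-\theta\langle\xi,x^+-\bar x\rangle-\frac\sigma{4\nu}\|d\|_\diamond^2\Big]\le\frac{\nu\theta^2}\sigma\mathbb E\|\xi\|_*^2.$$

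For independent centered vectors $\zeta_a$, repeated use of Lemma 10 gives $\mathbb E\|\sum_a\zeta_a\|_*^2\le\nu\sum_a\mathbb E\|\zeta_a\|_*^2$. Centering increases a second moment by a factor of at most four. Lemma 12(a) thus gives $\mathbb E\|\xi\|_*^2\le8\nu LD_F(w,y)/b$. By (7), the right side of the last display is at most $\beta D_F(w,y)$. Hence

$$\mathbb E\Big[\Big(1-\frac\theta8\Big)\mathcal E(u^+)+\Big(1+\frac\theta2\Big)\sigma V(z^+)\Big]\le(1-\theta-\beta)\mathcal E(u)+\beta\mathcal E(w)+\sigma V(z)+\frac{\theta\Gamma}8.$$

Step 4 gives $\mathbb E\mathcal E(w^+)=(\beta+\theta/2)\mathcal E(u)+(1-\beta-\theta/2)\mathcal E(w)$. Define

$$\Psi=(1-\theta/8)\mathcal E(u)+\mathcal E(w)+(1+\theta/2)\sigma V(z).$$

Then

$$\mathbb E\Psi^+\le\Big(1-\frac\theta2\Big)\big(\mathcal E(u)+\mathcal E(w)\big)+\sigma V(z)+\frac{\theta\Gamma}8\le\Big(1-\frac\theta4\Big)\Psi+\frac{\theta\Gamma}8.$$

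Initially $\Psi\le2M(x^0)$. After $N$ rounds, parts (c) and (d) of Lemma 13 give

$$\mathbb EF(x^{\rm out})-F(x^*)\le228(1-\theta/4)^N(\Delta_0+\Gamma)-\frac\Gamma2.$$

For $N\ge28/\theta$, the coefficient of $\Gamma$ is at most $228e^{-7}-1/2<0$. This proves the error bound.

A round uses at most $1+\frac32\beta\lceil l/b\rceil\le4$ jobs in expectation. Counting both copies, the expected number of iterations is at most $2b(4N+\lceil l/b\rceil)$. By (7),

$$\frac b\theta\le\max\{2b,l\}+O\Big(b\sqrt{\nu\bar\kappa}+\nu\sqrt{\kappa\max\{2b,l\}}\Big).$$

If $2b>l$, then $\kappa\le l\bar\kappa$ gives $\sqrt{2b\kappa}\le2b\sqrt{\bar\kappa}$. Since $b=\tau+1$ and $\bar\kappa\le\kappa$, we obtain $b/\theta=O(l+\nu\sqrt{l\kappa}+\nu\tau\sqrt{\bar\kappa})$ in all cases. ∎

### 5.4 Lower Bound

We use Nesterov's chain quadratic, as Lan and Zhou (2018) did for finite sums and Arjevani et al. (2020) did for delays.

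**Proof of Theorem 9** For $4\le\chi\le\kappa$, let $\varrho=(\sqrt\chi-1)/(\sqrt\chi+1)$ and

$$Q(x)=\frac1{2(1-\varrho)^2}\sum_{j=1}^d(x_j-\varrho x_{j-1})^2,\qquad x_0:=1,$$

where $d$ exceeds twice the claimed bound. The Hessian of $Q$ has spectrum in $[1,\chi]$, and $\min Q=0$.

Suppose that $x$ is supported on its first $m<d$ coordinates. Then $\nabla Q(x)$ is supported on the first $m+1$. Also $\sum_{j\le m+1}\varrho^{m+1-j}(x_j-\varrho x_{j-1})=-\varrho^{m+1}$. By Cauchy–Schwarz,

$$Q(x)\ge(1-\varrho^2)\varrho^{2m}Q(0)\ge\sqrt\varepsilon\,e^{-8m/\sqrt\chi}Q(0).\tag{21}$$

Here we used $1-\varrho^2\ge\chi^{-1/2}\ge\sqrt\varepsilon$ and $\log(1/\varrho)\le4/\sqrt\chi$. Relative error $\varepsilon$ therefore requires $m\ge\frac{\sqrt\chi}{16}\log(1/\varepsilon)$.

Let $k^*\ge ld$. In both instances below, add $x_j^2/2$ to every $f_i$ for each unused coordinate $j$. Then $\mu=1$ and $F(x^*)=0$. Suppose that an algorithm succeeds after $T<d/2$ iterations.

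First take $\chi=\bar\kappa$ and $f_i=Q$ for all $i$. Schedule waves of $\tau+1$ iterations, all of which read before any of them writes. Then $m\le2\lceil T/(\tau+1)\rceil$. Since $\frac{\sqrt{\bar\kappa}}{32}\log(1/\varepsilon)\ge2$, we get $T\ge\frac{(\tau+1)\sqrt{\bar\kappa}}{64}\log(1/\varepsilon)$.

Next take $\chi=\kappa/l$ and $f_i(x)=lQ(x^{(i)})$, where $x^{(1)},\dots,x^{(l)}$ are disjoint blocks of coordinates. The numbers of coordinates reached in the blocks sum to at most $2T$. By (21) and Jensen's inequality, $2T/l\ge\frac{\sqrt{\kappa/l}}{16}\log(1/\varepsilon)$. Thus $T\ge\frac{\sqrt{l\kappa}}{32}\log(1/\varepsilon)$.

Choose the instance with the larger bound. ∎

## 6. Conclusion

Bounded asynchrony need not cost accuracy or sparsity in cardinality-constrained optimization. For every q-memorization method, AsySGLT-qM reaches the best $k^*$-sparse value at a linear rate with $O(\kappa_1k^*)$ nonzero entries. AsyAGLT keeps this guarantee, and on ill-conditioned problems its iteration count is within a logarithmic factor of the zero-respecting lower bound. We have not determined whether that logarithm can be removed, or whether SAGA-type memory with inconsistent reads can attain the accelerated rate.
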